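# PAC Rank Elicitation under Arbitrary Metrics: The Price of Unknown Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many noisy pairwise comparisons are needed to rank $K$ options by their sum of expectations (Borda) scores, up to error $\rho$ in an arbitrary label-invariant metric. The benchmark is the best algorithm that is told all score values and only has to match them to the options. We characterize this benchmark for every metric, up to logarithmic factors and a constant factor in $\rho$. We then give one algorithm that does not know the scores and attains the benchmark up to logarithmic factors, with error $O(\rho\log\log K)$. The factor $\log\log K$ is optimal: if error $s\rho$ is permitted, the worst-case cost of not knowing the scores is a factor $K^{2^{-\Theta(s)}}$ in the number of comparisons. For the Kendall, Spearman, Ulam and other classical distances, a constant $s$ suffices.

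## Introduction

When a ranking is learned from noisy comparisons, most of the effort goes into separating options of nearly equal quality. Tolerating a few mistakes can save most of this effort, but which mistakes matter depends on the application. A survey may count reversed pairs, a league may limit the displacement of each team, and a search engine may care only about the first positions.

*PAC rank elicitation* (Busa-Fekete, Szörényi, and Hüllermeier 2014) therefore makes the distance measure a parameter of the problem. That paper bounds the sample complexity for the maximum rank difference. It leaves the number of discordant pairs open and proposes further distance measures as future work.

In this paper, we treat all distance measures at once, for the sum of expectations ranking. We first show that a single combinatorial quantity describes the sample complexity when the score values are known. We then determine what it costs not to know them. With error $160k\rho$ in place of $\rho$, a factor $K^{2^{1-k}}$ in the number of comparisons suffices, apart from logarithms (Theorem 8). For some distances, no algorithm has a better trade-off, up to constant factors in $k$ (Theorem 12). So a slack of order $\log\log K$ in the tolerance is necessary and sufficient for a polylogarithmic overhead. All proofs are given in the supplementary material.

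## Related work

Heckel et al. (2019) determine the complexity of exact Borda ranking up to logarithmic factors, and Katariya et al. (2018) study sorting into clusters of given sizes. The work closest to ours is that of Heckel et al. (2018), who approximate the set of top options in Hamming distance. Their bounds depend on the scores and match up to logarithms and a factor 3 in the tolerance. Our results have the same form, but hold for every distance.

Comparing with an algorithm that knows the means up to a permutation is standard for best-arm and subset selection (Simchowitz, Jamieson, and Recht 2017; Chen, Li, and Qiao 2017). For problems with several correct answers, Degenne and Koolen (2019) obtain optimal algorithms as $\delta\to0$ with the instance fixed. The cost that we identify arises at fixed $\delta$ and large $K$.

Repeated squaring also produces the $\log\log$ factor in the subadditive prophet inequality of Dütting, Kesselheim, and Lucier (2020). Nadimpalli, Qiao, and Rubinfeld (2025) study the price of unknown query costs for Boolean functions. Our hard instance combines pointer chasing (Papadimitriou and Sipser 1984) with known tools from secret sharing: packed polynomial sharing (Shamir 1979; Franklin and Yung 1992), evaluation along curves (Beaver and Feigenbaum 1990), and descent to small fields (Cascudo et al. 2009). Lemma 1 is a variant of the block factorization of banded permutations (Strang 2010).

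## Problem setting and terminology

### PAC rank elicitation setup

There are $K\ge4$ options. A comparison of $a$ with $b$ returns an independent outcome in $\{0,1/2,1\}$ with mean $y_{a,b}=1-y_{b,a}$. The score of $a$ is $y_a=\frac1{K-1}\sum_{b\ne a}y_{a,b}$. We assume that the scores are distinct and list them as $\mu_1>\dots>\mu_K$. The target ranking $\pi$ is defined by $y_a=\mu_{\pi(a)}$.

A *distance* is a pseudometric $d$ on rankings that is unchanged when the options are renamed. Thus $d(\sigma,\tau)=\|\sigma\tau^{-1}\|$, where $\|g\|=d(g,\mathrm{id})$ satisfies $\|gg'\|\le\|g\|+\|g'\|$. Different rank positions may be treated differently. An algorithm is *$(\rho,\delta)$-PAC* if, on every instance, it returns $\tau$ with $d(\tau,\pi)\le\rho$ with probability at least $1-\delta$.

The benchmark $\mathrm{OPT}_\rho(\mu)$ is the least budget of comparisons with which an algorithm that knows $\mu$ achieves $d(\tau,\pi)\le\rho$ with probability at least $0.95$, on every instance with sorted scores $\mu$. As in Heckel et al. (2018), lower bounds require probabilities bounded away from 0 and 1. We call $\mu$ *balanced* if all scores lie in $[3/8,5/8]$. All implicit constants are absolute. In particular, they do not depend on $d$.

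### Distance measures

For a matching $M$ on the ranks $[K]$, let $g_M$ be the permutation that swaps the ends of each edge. For a graph $E$ on $[K]$, put
$$\varphi(E)=\max\{\|g_M\|: M\subseteq E\text{ is a matching}\}.$$
Splitting a matching in two shows that $\varphi(E\cup E')\le\varphi(E)+\varphi(E')$.

We call $E$ a *confusion graph* if $\{i,\dots,j\}$ is a clique whenever $\{i,j\}\in E$ and $i<j$. Unions of confusion graphs are confusion graphs. Let $\mathcal E_\rho$ be the set of confusion graphs with $\varphi(E)\le\rho$.

**Lemma 1.** *Let $E$ be a confusion graph, and let $g$ be a permutation with $\{i,g(i)\}\in E$ whenever $g(i)\ne i$. Then $\|g\|\le5\varphi(E)$.*

Let $r_E(i)$ be the least $r$ for which $\{j:|\mu_j-\mu_i|\le r\}$ is not a clique of $E$, or $\infty$ if there is none. Our complexity measure is
$$H_\rho(\mu)=K+\min_{E\in\mathcal E_\rho}\sum_{i=1}^K r_E(i)^{-2}.\tag{1}$$
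For exact selection of the top options, (1) gives the usual sum of inverse squared gaps.

We call $d$ *$\beta$-normed* if some monotone seminorm $\mathcal N$ on vectors indexed by pairs of ranks satisfies $\mathcal N(\mathbf 1_M)\le\|g_M\|\le\beta\,\mathcal N(\mathbf 1_M)$ for all matchings $M$.

- The maximum rank difference, all other $\ell_p$ distances between rank vectors, the Hamming and Cayley distances, and the Hamming distance between top sets are 1-normed.
- The Ulam distance is 2-normed, since $|M|\le\|g_M\|\le2|M|$.
- The number of discordant pairs (Kendall's distance) is 2-normed, since it lies between half the $\ell_1$ distance and the $\ell_1$ distance (Diaconis and Graham 1977).

## A general rank elicitation algorithm

For a radius $w=2^{-\ell}$, let $\bar y_a(w)$ be the mean of $\lceil4^\ell\ln(4K(\ell+1)^2/\delta)\rceil$ comparisons of $a$ with uniformly random opponents. It is drawn when first needed and then stored. By Hoeffding's inequality, the event
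$$\mathcal G=\{|\bar y_a(2^{-\ell})-y_a|\le2^{-\ell}\text{ for all }a\text{ and all }\ell\ge0\}$$
has probability at least $1-\delta$.

The algorithm keeps a radius $w_a$ for each option. Write $\bar y_a=\bar y_a(w_a)$ and $I_a=[\bar y_a-w_a,\bar y_a+w_a]$. Let $L_i$ and $U_i$ be the $i$-th largest lower and upper endpoints of these intervals. On $\mathcal G$, we have $\mu_i\in[L_i,U_i]$. Option $a$ is *active for $E$* if
$$\{i:[L_i,U_i]\subseteq[\bar y_a-11w_a,\ \bar y_a+11w_a]\}\tag{2}$$
is not a clique of $E$. The *load* of $E$ is the sum of $w_a^{-2}$ over the options active for $E$. For the analysis, put $B_a(r)=\{i:|\mu_i-y_a|\le r\}$.

**Lemma 2.** *Assume $\mathcal G$, and let $E$ be a confusion graph. If $a$ is active for $E$, then $B_a(12w_a)$ is not a clique of $E$. If no option is active for $E$, then sorting by $\bar y_a$ gives a ranking $\tau$ with $d(\tau,\pi)\le5\varphi(E)$.*

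Algorithm 1 works in $k$ stages. The graph $E_0$ holds the pairs of ranks that it has given up on separating.

```
Algorithm 1 (d, ρ, δ, k, strategy)
 1: for T = K, 4K, 16K, ... do                      ▷ trials
 2:    w_a = √(K/T) for all a;  E_0 = ∅
 3:    for stage = 1, ..., k do
 4:       for t = 1, 2, ... until the strategy ends the stage do
 5:          choose E_t in 𝓔_ρ minimizing the load of E_0 ∪ E_t
 6:          if this load is 0, return the ranking by ȳ_a
 7:          if this load exceeds T, go to the next trial
 8:          halve w_a for all a that are active for E_0 ∪ E_t
 9:       add the graph selected by the strategy to E_0
10:       halve w_a for all a
```

We count only comparisons. Line 5 may require exhaustive search.

## Sampling strategies

Both strategies use the fact that the uncertainty left around an option is tolerated by all but a few of the graphs $E_t$. Put $h=1+\lceil\log_4K\rceil$.

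**Lemma 3.** *Assume $\mathcal G$, and consider a stage that reaches line 9 with radii $w_a$. For every option $b$, there are at most $h$ rounds $t$ of this stage for which $B_b(6w_b)$ is not a clique of $E_0\cup E_t$.*

### The case of normed distances

The *majority strategy* uses $k=2$. It ends a stage after $2h+1$ rounds and selects the pairs that belong to more than half of the graphs $E_t$.

### The case of arbitrary distances

In general, the majority graph can have a large value of $\varphi$. The *random strategy* instead ends a stage as soon as its loads sum to at least $T$, and selects one of its graphs $E_t$ uniformly at random.

If the remaining work is an $x$-fraction of $T$, a stage has at least about $1/x$ rounds. By Lemma 3, the selected graph then removes all but about an $hx$-fraction of that work. So $x$ is roughly squared in each stage.

**Corollary 4.** *With the majority strategy and a $\beta$-normed distance, Algorithm 1 is $(15\beta\rho,\delta)$-PAC. With the random strategy and any distance, it is $(5k\rho,\delta)$-PAC.*

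## Complexity analysis

### Sample complexity of Algorithm 1

**Step 1:** We bound the number $N$ of comparisons in terms of $H=H_\rho(\mu)$. Put $\lambda=\log(K\log(H)/\delta)$ and $k^*=1+\lceil\log_2\log_2K\rceil$.

**Theorem 5.** *With the majority strategy, $N=O(H\lambda\log K)$ on $\mathcal G$. With the random strategy and $1\le k\le k^*$,*
$$\mathbb E[N\mid\mathcal G]=O\big(k4^kK^{2^{1-k}}H\lambda\log K\big).$$

**Step 2:** The quantity $\varphi$ concerns the worst matching, whereas a PAC algorithm only has to cope with typical mistakes. The triangle inequality connects the two.

**Lemma 6.** *Let $\tau,\pi_0$ be rankings and $M$ a matching. Let $M'$ contain the edges of $M$ independently, each with a probability in $[1/4,3/4]$. If $d(\tau,g_{M'}\pi_0)\le\rho$ with probability greater than $3/4$, then $\|g_M\|\le4\rho$.*

**Step 3:** Using Lemma 6, we extract a cheap confusion graph from eight coupled runs of an arbitrary algorithm. This shows that (1) characterizes the benchmark.

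**Theorem 7.** *For every distance, every $\rho\ge0$ and every balanced $\mu$,*
$$\mathrm{OPT}_{5\rho}(\mu)=O(H_\rho(\mu)\log K),\qquad H_{32\rho}(\mu)=O\big((\mathrm{OPT}_\rho(\mu)+K)\log^3K\big).$$

**Step 4:** Substituting Theorem 7 into Theorem 5 and using Corollary 4 gives the first main result.

**Theorem 8.** *Run Algorithm 1 with tolerance $32\rho$, and define $\lambda$ accordingly. For every distance and $1\le k\le k^*$, the random strategy is $(160k\rho,\delta)$-PAC. On every instance with balanced scores,*
$$\mathbb E[N\mid\mathcal G]=O\big(K^{2^{1-k}}(\mathrm{OPT}_\rho(\mu)+K)\,\lambda\log^7K\big).$$
*For $k=k^*$, the first factor is at most 2. For a $\beta$-normed distance, the majority strategy is $(480\beta\rho,\delta)$-PAC, and for balanced scores it has $N=O((\mathrm{OPT}_\rho(\mu)+K)\lambda\log^4K)$ on $\mathcal G$.*

### Optimality of the trade-off

In the hard instance, the options form close pairs, indexed by a set $\Omega$. A hidden *script* $S^*$ specifies a set $A(S^*)\subseteq\Omega$ of pairs that are affordable to order, and ordering them is enough for a small error. An algorithm with slack about $k$ only has to order the intersection of $k$ such sets. We arrange that finding $k$ scripts whose sets intersect inside $A(S^*)$ requires following a hidden chain of pointers to its end.

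**Step 1:** We define the scripts. Let $K$ be large, $k\ge20$ and $64^k\le\sqrt{\log_2K}$. Let $q$ be the largest power of 2 with $2q^{3\cdot64^k}\le K$. For $0\le i\le k$ and $1\le j\le k$, put
$$q_i=q^{64^{k-i}},\qquad v_j=16^j,\qquad m_j=q_j^{v_j}=q_0^{4^{-j}},\qquad D_{ij}=q_i/q_j^2\ \ (i<j).$$
Put also $V=\sum_jv_j$, $e=2\cdot64^k$ and $b=\sqrt{q_0}$. Then $eV\le4\log_2K$ and $q\ge K^{64^{-k}/4}$, so $q$ exceeds any fixed power of $\log K$.

Let $F$ be the field of order $q_0^2$, and $F_i$ its subfield of order $q_i$. Thus $[F:F_k]=e$. Fix $\theta$ with $F=F_k[\theta]$ and distinct $t_1,\dots,t_b\in F\setminus F_0$. Fix an $F_k$-linear bijection $\sigma\mapsto\langle\sigma\rangle$ from $F^V$ to the polynomials over $F_k$ of degree less than $eV$.

The set $\Omega$ consists of all tuples
$$x=(z_0,\dots,z_k,\ u_1,\dots,u_k,\ c_1,\dots,c_k),\qquad z_i\in F_i,\quad u_j\in F_j^{v_j},\quad c_j\in F_k.$$
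Its size $m$ is at most $q_0^3\le K/2$. The *level-$j$ address* of $x$ is $\omega_j=(z_0,\dots,z_{j-1},u_1,\dots,u_{j-1})$.

Let $R_j$ be the space of polynomials over $F$ in $u_1,\dots,u_{j-1}$ that have degree less than $D_{ij}$ in each coordinate of $u_i$. A *level-$j$ tree* has a node $\nu=(z_0,\dots,z_{i-1})\in F_0\times\dots\times F_{i-1}$ for every such tuple with $0\le i<j$. The root is the empty tuple. A node of length $i$ carries a polynomial $f_\nu\in R_j[z]$ of degree less than $D_{ij}$ in $z$, and each child satisfies
$$f_{(\nu,z_i)}(\theta)=f_\nu(z_i).\tag{3}$$
The *value* of the tree at $\omega_j$ is $f_{(z_0,\dots,z_{j-2})}(z_{j-1})$, evaluated at $u_1,\dots,u_{j-1}$. Trees form a vector space over $F$.

A script has three parts.

1. A *chain* $\sigma_1=0,\sigma_2,\dots,\sigma_{b+1}\in F^V$. We write $\sigma_r=(\sigma_{r,1},\dots,\sigma_{r,k})$ with $\sigma_{r,j}\in F^{v_j}$.
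2. For each $j$, a tuple $P_j$ of $v_j$ level-$j$ trees and a tuple $Q_j$ of $V$ such trees. For each $r\le b$, they satisfy *constraint $(j,r)$*: their root polynomials, evaluated at $z=t_r$ and $(\sigma_{r,1},\dots,\sigma_{r,j-1})$, give $\sigma_{r,j}$ and $\sigma_{r+1}$, respectively.
3. For each level-$j$ address $\omega$, a *curve* $\gamma_\omega\in F_j[z]^{v_j}$ of degree at most $e$ with $\gamma_\omega(\theta)=P_j(\omega)$.

For a script $S$, put
$$A_j(S)=\{x:\ u_j=\gamma_{\omega_j}(z_j),\ \ c_j=\langle Q_j(\omega_j)\rangle(z_k)\},\qquad A(S)=\bigcup_{j=1}^kA_j(S).$$
Note that $|A_j(S)|=m/(qm_j)$.

**Lemma 9.** *If $A(S^1)\cap\dots\cap A(S^k)\subseteq A(S^*)$, then some $S^j$ has the same chain as $S^*$.*

**Step 2:** Draw $S^*$ by choosing the chain, then the trees, then the curves, each uniformly among the permitted choices. Put $C_j=\dim R_j\cdot\prod_{i=0}^{j-1}D_{ij}$.

**Lemma 10.** *Suppose that a procedure adaptively reads entries $(P_j(\omega),Q_j(\omega))$ of $S^*$, fewer than $C_j/2$ at each level $j$. Then it guesses $\sigma_{b+1}$ with probability at most $1/q$.*

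**Step 3:** We hide the script in noise. Put $A_0(S^*)=\Omega$, $\Delta_0=K^{-10}$, and $\Delta_j=K^{-2}m_j^{-1/2}$ for $j\ge1$. With independent uniform signs $\epsilon_{x,j}$, let *coin $x$* take values $\pm1$ with mean
$$\eta_x=\frac1{k+1}\sum_{j=0}^k\epsilon_{x,j}\,\Delta_j\,\mathbb I\{x\in A_j(S^*)\}.$$

**Lemma 11.** *A procedure that makes at most $q^2mK^4$ adaptive coin flips guesses $\sigma_{b+1}$ with probability at most $(2k+2)/q$.*

**Step 4:** Identify $\Omega$ with the matching $\{1,2\},\dots,\{2m-1,2m\}$. For $M\subseteq\Omega$, let $\|g_M\|$ be the least $n\le k$ such that some scripts satisfy $M\cap A(S^1)\cap\dots\cap A(S^n)=\emptyset$. If there is no such $n$, and for all other permutations, let the value be $k+1$. Concatenating lists of scripts proves the triangle inequality, so this defines a label-invariant metric. Giving pair $x$ a score gap proportional to $\eta_x$ yields the second main result.

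**Theorem 12.** *There are constants $c,C>0$ with the following property. For all large $K$ and all integers $1\le s\le c\log\log K$, there are a distance $d$ and a tolerance $\rho>0$ such that no algorithm, on every instance with balanced scores, has probability at least $0.9$ of both stopping within*
$$K^{2^{-Cs}}\,(\mathrm{OPT}_\rho(\mu)+K)$$
*comparisons and returning $\tau$ with $d(\tau,\pi)\le s\rho$.*

**Remark 13.** The hard instances have $H_\rho(\mu)\le K^5$, so $\lambda=O(\log K)$ at constant $\delta$. With $\delta=0.05$, Markov's inequality turns Theorem 8 into a guarantee of the form considered in Theorem 12. The two theorems therefore match up to constant factors in the slack. A slack of $o(\log\log K)$ forces an overhead of $\exp((\log K)^{1-o(1)})$.

## Conclusion and future work

For the sum of expectations ranking, (1) describes the sample complexity under every distance, up to logarithms and a constant factor in the tolerance. Attaining it without knowing the scores takes a slack of order $\log\log K$ in general. A constant slack suffices for normed distances, including the number of discordant pairs.

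Our analysis does not cover Copeland's ranking or $\epsilon$-insensitive target orders. It would also be useful to know for which distances line 5 can be implemented efficiently. We have not tried to optimize the constants or the logarithmic factors.

## References

Beaver, D., and Feigenbaum, J. 1990. Hiding instances in multioracle queries. In *STACS*.

Busa-Fekete, R.; Szörényi, B.; and Hüllermeier, E. 2014. PAC rank elicitation through adaptive sampling of stochastic pairwise preferences. In *AAAI*.

Cascudo, I.; Chen, H.; Cramer, R.; and Xing, C. 2009. Asymptotically good ideal linear secret sharing with strong multiplication over any fixed finite field. In *CRYPTO*.

Chen, L.; Li, J.; and Qiao, M. 2017. Nearly instance optimal sample complexity bounds for top-k arm selection. In *AISTATS*.

Degenne, R., and Koolen, W. M. 2019. Pure exploration with multiple correct answers. In *NeurIPS*.

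Diaconis, P., and Graham, R. L. 1977. Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society B* 39:262–268.

Dütting, P.; Kesselheim, T.; and Lucier, B. 2020. An $O(\log\log m)$ prophet inequality for subadditive combinatorial auctions. In *FOCS*.

Franklin, M., and Yung, M. 1992. Communication complexity of secure computation. In *STOC*.

Heckel, R.; Shah, N. B.; Ramchandran, K.; and Wainwright, M. J. 2019. Active ranking from pairwise comparisons and when parametric assumptions do not help. *Annals of Statistics* 47.

Heckel, R.; Simchowitz, M.; Ramchandran, K.; and Wainwright, M. J. 2018. Approximate ranking from pairwise comparisons. In *AISTATS*.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30.

Katariya, S.; Jain, L.; Sengupta, N.; Evans, J.; and Nowak, R. 2018. Adaptive sampling for coarse ranking. In *AISTATS*.

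Nadimpalli, S.; Qiao, M.; and Rubinfeld, R. 2025. No price tags? No problem: Query strategies for unpriced information. arXiv:2511.06170.

Papadimitriou, C. H., and Sipser, M. 1984. Communication complexity. *Journal of Computer and System Sciences* 28.

Shamir, A. 1979. How to share a secret. *Communications of the ACM* 22.

Simchowitz, M.; Jamieson, K.; and Recht, B. 2017. The simulator: Understanding adaptive sampling in the moderate-confidence regime. In *COLT*.

Strang, G. 2010. Fast transforms: Banded matrices with banded inverses. *Proceedings of the National Academy of Sciences* 107.

# Supplementary material

We use two standard facts.

- *Maximal Hoeffding inequality* (Hoeffding 1963): the probability that one of the first $n$ partial sums of independent $[0,1]$-valued variables deviates from its mean by $x$ or more is at most $2\exp(-2x^2/n)$.
- *Schwartz–Zippel lemma:* a nonzero polynomial of total degree $D$ over $F$ vanishes at a uniformly random point with probability at most $D/|F|$.

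## Proof of Lemma 1

Partition $[K]$ from left to right into blocks, each a longest possible interval that is a clique. An edge cannot skip a block, because that block could then be extended. So $g$ moves each element at most to an adjacent block.

At a boundary between ranks $c$ and $c+1$, the same number $n$ of elements cross in each direction. For $1\le u\le n$, the $u$ leftmost elements that cross to the right start at ranks at most $c-n+u$. One of them ends at a rank at least $c+u$. Hence $\{c-n+u,c+u\}\in E$.

We now realize $g$ in three steps. First, permute within the blocks so that the crossing elements are next to their boundaries. Second, swap the pairs $\{c-n+u,c+u\}$ at all boundaries; these form one matching in $E$. Third, permute within the blocks again.

Every permutation of a block is a product of two involutions of that block. So $g$ is a product of five permutations $g_M$ with $M\subseteq E$. ∎

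## Proof of Lemma 2

The set (2) is contained in $B_a(12w_a)$, which proves the first claim.

For the second, choose any points $z_a\in I_a$, and let $z_{(i)}$ be the $i$-th largest. At least $i$ options have upper endpoint at least $U_i$, and at least $K-i+1$ have $z_a\le z_{(i)}$. Some option has both properties. By this and the symmetric argument,
$$\text{each of }[L_i,z_{(i)}]\text{ and }[z_{(i)},U_i]\text{ lies in a single interval }I_a.\tag{4}$$

Suppose that $i=\pi(a)$ differs from $j=\tau(a)$. Apply (4) to the scores at rank $i$ and to the estimates at rank $j$. This covers $[L_i,U_i]\cup[L_j,U_j]$ by four intervals, all of which meet $I_a$.

Let $I_b$ be the widest among these four and $I_a$. All five lie within $5w_b$ of $\bar y_b$. Since $b$ is not active, $\{i,j\}\in E$. Now apply Lemma 1 to $\tau\pi^{-1}$. ∎

## Proof of Lemma 3

Put $J=[y_b-6w_b,y_b+6w_b]$, and let $w_a^t$ be the radii at the start of round $t$. Say that $a$ *covers* $J$ if $J\subseteq[y_a-6w_a^t,y_a+6w_a^t]$. Let $W_t$ be the largest radius of an option that covers $J$. Since $b$ always covers $J$, we have $W_t\ge w_b$. Also, $W_t$ is nonincreasing in $t$.

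Let $\mu_i\in J$. If $\mu_i\in I_{a'}$ and $w_{a'}^t\ge4W_t$, then $J$ lies within $2w_{a'}^t+12w_b\le5w_{a'}^t$ of $y_{a'}$. This contradicts the definition of $W_t$. Radii are powers of 2, so every interval containing $\mu_i$ has radius at most $2W_t$. By (4), $[L_i,U_i]$ lies within $4W_t$ of $\mu_i$.

Consequently, if $a$ covers $J$ with radius $W_t$, then $[L_i,U_i]$ lies within $(4+6+1)W_t$ of $\bar y_a$. So the set (2) of every such $a$ contains $B_b(6w_b)$.

If $B_b(6w_b)$ is not a clique of $E_0\cup E_t$, all these options are active. Then $W_{t+1}\le W_t/2$, and $W_t^{-2}\le T$ by line 7. Since $W_1\le\sqrt{K/T}$, this happens at most $h$ times. ∎

## Proof of Corollary 4

Assume $\mathcal G$. The proof of Theorem 5 shows that the algorithm stops almost surely. Under the random strategy, the final graph $E_0\cup E_t$ is a union of at most $k$ members of $\mathcal E_\rho$, and Lemma 2 applies.

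The majority graph is a confusion graph. Every matching $M$ in it satisfies $\mathbf 1_M\le\frac2{2h+1}\sum_t\mathbf 1_{M\cap E_t}$. Hence $\mathcal N(\mathbf 1_M)\le2\rho$ and $\|g_M\|\le2\beta\rho$. The final graph therefore has $\varphi\le3\beta\rho$, and Lemma 2 applies again. ∎

## Proof of Theorem 5

Fix all estimates, subject to $\mathcal G$. Let $E^*$ attain (1), and put $r_a=r_{E^*}(\pi(a))$. Call $a$ *open* in stage $s$ if, at the start of that stage, $B_a(12w_a)$ is not a clique of $E_0\cup E^*$. Let $\Phi_s\le H$ be the sum of $r_a^{-2}$ over the open options.

By Lemma 2, an option that is active for $E_0\cup E^*$ during the stage is open, and its current radius satisfies $r_a\le12w_a$. So every load in line 5 is at most $144\Phi_s$. In particular, line 7 does not end a trial with $T\ge144H$, and the algorithm returns if $\Phi_s=0$.

*Majority strategy.* Suppose the first stage is completed. By Lemma 3, every $B_a(6w_a)$ is a clique of the majority graph. After line 10 we thus have $\Phi_2=0$. The algorithm returns at the latest in the first trial with $T\ge144H$.

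*Random strategy.* Let $T\ge T_0=1440\,khK^{2^{1-k}}H$. A completed stage $s$ has at least $T/(144\Phi_s)$ rounds. An option can be open in stage $s+1$ only if it was open in stage $s$ and the selected round is one of its at most $h$ exceptional rounds in Lemma 3. Averaging over this selection gives
$$\mathbb E\,\Phi_{s+1}\le144h\Phi_s^2/T.$$

Put $x_s=1440\,kh\Phi_s/T$. By Markov's inequality, $x_{s+1}\le x_s^2$ with conditional probability at least $1-1/(10k)$. Since $x_1\le K^{-2^{1-k}}$, with probability at least $0.9$ the algorithm either returns before stage $k$ or has $x_k\le1/K$.

An open option has $r_a\le12\sqrt{K/T}$, so it alone contributes more than $1/K$ to $x_k$. Hence $x_k\le1/K$ implies $\Phi_k=0$. Each trial with $T\ge T_0$ therefore returns with probability at least $0.9$, independently of the earlier trials.

*Number of comparisons.* The sum $\sum_aw_a^{-2}$ starts at $T$. A round adds three times its load, and line 10 multiplies the sum by 4. It thus stays $O(hT)$ under the majority strategy and $O(4^kT)$ under the random strategy.

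Only radii $2^{-\ell}$ with $\ell=O(k+\log T)$ occur. So a trial costs at most $O(\log(K\log(T)/\delta))$ times this sum. Finally, $T$ grows by a factor 4 per trial, while beyond $T_0$ the probability of continuing falls by a factor 10. Summing over the trials gives both bounds. ∎

## Proof of Lemma 6

For each edge of $M$, independently choose a subset of $\{1,2,3,4\}$ of size 1 or 3, uniformly given its size. Mixing the two sizes gives any desired inclusion probability in $[1/4,3/4]$. This produces four copies $M_1,\dots,M_4$ of $M'$ whose symmetric difference is $M$.

With positive probability, all four rankings $g_{M_i}\pi_0$ are within $\rho$ of $\tau$. Then $\|g_{M_1\triangle M_2}\|\le2\rho$ and $\|g_{M_3\triangle M_4}\|\le2\rho$. The product of these two permutations is $g_M$. ∎

## Proof of Theorem 7

For the first bound, an algorithm that knows $\mu$ fixes the graph $E^*$ attaining (1). It starts with equal radii of order $\sqrt{K/H}$ and halves the radii of the options active for $E^*$ until there are none.

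If all estimates are accurate, an active option has $w_a\ge r_{E^*}(\pi(a))/12\ge H^{-1/2}/12$. So only $O(\log K)$ radii occur, and $\sum_aw_a^{-2}=O(H)$ throughout. Using $O(w^{-2}\log K)$ comparisons per estimate makes all these estimates accurate with probability $0.95$. Truncating at $O(H\log K)$ comparisons and applying Lemma 2 proves the bound.

For the second bound, put $T=\mathrm{OPT}_\rho(\mu)+K$ and take an algorithm attaining $\mathrm{OPT}_\rho(\mu)$. Define
$$p_i=\tfrac12+2(1-1/K)(\mu_i-\tfrac12)\in[\tfrac14,\tfrac34].$$
Draw $\pi$ uniformly, and use binary comparisons with
$$y_{a,b}=\tfrac12\,(1+p_{\pi(a)}-p_{\pi(b)}).\tag{5}$$
Since $\sum_i\mu_i=K/2$, the score of $a$ is $\mu_{\pi(a)}$. A comparison can be simulated by returning, with equal probability, a Bernoulli$(p_{\pi(a)})$ sample or the complement of a Bernoulli$(p_{\pi(b)})$ sample. We may therefore regard the algorithm as drawing at most $T$ samples of individual options.

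**Revealing extra information.** Fix $\xi\in\{0,1/3\}$. A *window* is a half-open dyadic interval shifted by $\xi$. It contains rank $i$ if it contains $p_i$. Let $w_0$ be the power of 2 with $T/K\le w_0^{-2}<4T/K$. Initially, the windows of width $w_0$ are *current*, all options are *hidden*, and we reveal the current window of each option.

A hidden option is *flat* if the likelihood of its samples varies by a factor at most $3/2$ over the values $p_i$ in its current window. After each sample, as long as the sampled option is hidden and not flat, it raises an *alarm* in its current window $W$.

Let $n_W$ be the number of hidden options in $W$ when $W$ became current, and let $\alpha\le1/2$ be chosen below.

- Each of the first $\lfloor\alpha n_W\rfloor$ alarms in $W$ *exposes* the option, which means that its rank is revealed.
- The next alarm *splits* $W$. Its two halves become current, and we reveal the half containing each of its hidden options.

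We also call a rank hidden or exposed according to the option that holds it. The *record* consists of the samples, the auxiliary randomness and everything revealed. Given the record, the posterior of $\pi$ is proportional to the product of the likelihoods, on the rankings consistent with the revealed information.

At an exposure, the likelihood of the exposed option varies by a factor at most $9/2$ on $W$, since one sample changes a likelihood ratio by a factor at most 3. All other hidden options are flat. By swapping two options, the posterior probabilities of any two hidden ranks in $W$ differ by a factor less than 7. At least $n_W/2$ ranks in $W$ are still hidden. So each of them is the exposed rank with probability at most $14/n_W$.

We generate the record step by step from its conditional laws, and realize exposures as follows. Give each rank an independent $\mathrm{Exp}(1)$ clock. At an exposure, run the clocks of the hidden ranks at speeds equal to their posterior probabilities, until one expires, and expose that rank. By memorylessness, this gives the correct law, and each such race lasts an $\mathrm{Exp}(1)$ time.

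**Good runs.** For a small constant $c$, call a run *good* if:

1. every alarm in a window of width $w$ is raised by an option with more than $c/(w^2\ln K)$ samples;
2. every race lasts at most $\ln(100K)$;
3. given the final record, $d(\tau,\pi)>\rho$ has probability less than $1/4$.

There are at most $K$ races, so condition 2 fails with probability at most $0.01$. By Markov's inequality, condition 3 fails with probability at most $0.2$.

For condition 1, consider an option with mean $p$ and $S$ successes in $n$ samples. Differentiating shows that its log-likelihood varies on its window by at most $\frac{16}3(w|S-np|+nw^2)$. This is less than $\ln(3/2)$ if both summands are at most $1/30$. By the maximal inequality, that holds for all $n\le c/(w^2\ln K)$, except with probability $2K^{-1/(450c)}$.

A first violation of condition 1 can occur only at one of the $h'=O(\log K)$ widths from $w_0$ down to the first width with $c/(w^2\ln K)\ge T$. For small $c$, a union bound over options and widths shows that condition 1 fails with probability at most $0.01$. Thus a run is good with probability greater than $3/4$.

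Choose $\alpha=1/(56h'\ln(100K))$. A good run has three properties.

*(a) Every exposed rank has initial clock value at most $\ln(4/3)$.* A rank takes part in races in at most $h'$ windows. Its clock therefore advances by at most $14\alpha h'\ln(100K)=1/4<\ln(4/3)$.

*(b) The graph joining hidden ranks in the same final window has $\varphi\le4\rho$.* Let $M$ be a matching in this graph. Partition the rankings into the classes $\{g_{M'}\pi_0:M'\subseteq M\}$. By condition 3, some class has conditional error probability less than $1/4$. Within this class, the product form of the posterior makes the swaps independent. By flatness, their odds lie in $[4/9,9/4]$. Lemma 6 applies.

*(c) The final window widths $w(i)$ of the hidden ranks satisfy $\sum_iw(i)^{-2}=O(T\log^3K)$.* The initial windows contribute at most $4T$. The halves of a split window $W$ of width $w$ contribute at most $4n_Ww^{-2}$, and more than $\alpha n_W$ alarms occurred in $W$. An option raises at most one alarm per width. By condition 1, the sum of $w^{-2}$ over its alarms is $O(\log K)$ times its number of samples. The total is $O(T\log(K)/\alpha)$.

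**Combining eight runs.** A clock is at most $\ln(4/3)$ with probability $1/4$. For each $\xi$, couple four runs so that, for each rank, this happens in exactly one of them. With positive probability, all four runs are good. Fix such an outcome. By (a), each rank is exposed in at most one of the four runs.

Let $\hat w_i$ be the least final width of rank $i$, over those of the eight runs in which it is hidden. Let $E$ be the union of the cliques on the sets $\{j:|p_j-p_i|\le\hat w_i/7\}$. This is a confusion graph with $r_E(i)\ge\hat w_i/14$. By (c), $\sum_ir_E(i)^{-2}=O(T\log^3K)$.

Let $j,j'$ lie in the clique of $i$. At width $\hat w_i$, window endpoints for the two shifts are at least $\hat w_i/3$ apart (the familiar one-third trick). So for one shift, a single window of that width contains $i,j,j'$. One of its four runs exposes none of these three ranks, and in that run they share a final window.

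Hence $E$ lies in the union of the eight graphs in (b), and $\varphi(E)\le32\rho$. ∎

## Proof of Lemma 9

Suppose that no $S^j$ has the chain of $S^*$. Let $r_j\in[1,b]$ be the length of the longest common prefix of these two chains. Renumber the scripts so that $r_1\ge\dots\ge r_k$.

Draw $z_0,\dots,z_k$ uniformly. For $j=1,\dots,k$, choose $(u_j,c_j)$ so that $x\in A_j(S^j)$. We show that $x\notin A(S^*)$ with positive probability.

Fix $0\le i<k$ and $z_0,\dots,z_{i-1}$. These determine $u_1,\dots,u_{i-1}$ and, if $i\ge1$, the curve $\gamma_{\omega_i}$ of $S^i$. Define vectors $\tilde u_l(z)$ of polynomials in $z$ as follows.

- For $l<i$, let $\tilde u_l=u_l$. If $i\ge1$, let $\tilde u_i=\gamma_{\omega_i}$.
- For $l>i$, evaluate the polynomials of $P_l$ in $S^l$ at the node $(z_0,\dots,z_{i-1})$, with arguments $z$ and $\tilde u_1(z),\dots,\tilde u_{l-1}(z)$.

For $j>i$, evaluate $Q_j$ in $S^j$ and in $S^*$ in the same way, and let $\Gamma_{ij}(z)$ be the difference.

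By induction on $l>i$, such an evaluation at level $l$ has degree at most
$$D_{il}(1+v_ie)+\sum_{i<l'<l}v_{l'}D_{l'l}\,\frac{q_i}{q_{l'}}\le D_{il}(1+eV)\le\frac{q_i}{q_l},$$
where $v_0=0$. So if $\Gamma_{ij}$ is nonzero, it vanishes at the uniform point $z_i\in F_i$ with probability at most $1/q$.

Take $i=0$ and $z=t_{r_j}$. For $l<j$ we have $r_l\ge r_j$, so the constraints give $\tilde u_l(t_{r_j})=\sigma^*_{r_j,l}$ by induction on $l$. Hence
$$\Gamma_{0j}(t_{r_j})=\sigma^j_{r_j+1}-\sigma^*_{r_j+1}\ne0.$$
Next, (3) and $\gamma_\omega(\theta)=P_{i+1}(\omega)$ give $\Gamma_{i+1,j}(\theta)=\Gamma_{ij}(z_i)$ for $i+1<j$. Thus, except with probability $j/q$, we have $\Gamma_{j-1,j}(z_{j-1})\ne0$.

This last value is the difference between the entries $Q_j(\omega_j)$ of $S^j$ and $S^*$. The coordinate $z_k$ is independent of $\omega_j$. So $c_j$ differs from the value required by $A_j(S^*)$, except with a further probability $eV/q$. Altogether, $\mathbb P(x\in A(S^*))\le k(k+eV)/q<1$. ∎

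## Proof of Lemma 10

Put $n_0=D_{01}/4$. Then $b\le n_0$. Moreover, $C_j\le q_0^{1.35}$ and $bn_0=q_0^{3/2-1/32}/4$, so $\sum_jC_j\le bn_0$.

**Claim 1.** *Let $R$ be a finite-dimensional space over $F$, and let $t\in F$. Impose $n$ homogeneous linear conditions on polynomials $f\in R[z]$ of degree less than $D$, each involving $f(z)$ at a single point $z\ne t$. Then the values $f(t)$ of the solutions form a subspace $R'$ of codimension at most $n/D$.*

The solution space has dimension at least $D\dim R-n$. If a solution is divisible by $z-t$, its quotient is a solution. So $f\mapsto(f/(z-t)^i)(t)$ maps the solutions divisible by $(z-t)^i$ into $R'$. Its kernel consists of the solutions divisible by $(z-t)^{i+1}$. Summing over $0\le i<D$, the solution space has dimension at most $D\dim R'$. This proves Claim 1.

**Claim 2.** *Fix $j$, $r\le b$ and a set $X$ of fewer than $C_j/2$ level-$j$ addresses. There is a nonzero $G\in R_j$ such that, for every further set $X'$ of at most $n_0$ addresses, some tree has value zero on $X\cup X'$ and root polynomial $f$ with $f(t_r)=G$ and $f(t_{r'})=0$ for all $r'\ne r$. If $X=\emptyset$, we may take $G=1$.*

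Consider a node $\nu$ of length $i\ge1$ with $n_\nu$ addresses of $X$ below it. Among the subtrees that vanish at these addresses, the possible values $f_\nu(\theta)$ form a subspace of $R_j$. Applying Claim 1 from the leaves upward shows that its codimension is at most $n_\nu/(D_{ij}\cdots D_{j-1,j})$.

So a root polynomial extends to a tree vanishing on $X$ as soon as it satisfies certain linear conditions, each at a single point of $F_0$. There are fewer than $\frac12D_{0j}\dim R_j$ of them. Claim 1 with $D=D_{0j}/2$ and $t=t_r$ gives a solution $f$ with $G=f(t_r)\ne0$.

Multiply $f$ by a scalar polynomial of degree less than $b+n_0\le D_{0j}/2$ that equals 1 at $t_r$ and vanishes at the other $t_{r'}$ and at the $z_0$-coordinates of $X'$. The product has degree less than $D_{0j}$ and still satisfies the conditions. Extend it to a tree, using zero subtrees at those coordinates. This proves Claim 2.

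**Comparison with an ideal experiment.** Divide the reads into $b$ consecutive phases of $n_0$ reads each, the last ones possibly shorter or empty. Given the chain, reads and constraints are linear functionals on trees, applied to each tree of a level. An answer is forced if its functional lies in the span of the constraints and earlier reads. Otherwise it is uniform.

In the *ideal* experiment, the chain is drawn as before. A read in phase $r$ is answered by the same rule, but using only the constraints $(j,r')$ with $r'<r$. If those data are inconsistent, the answer is zero. The answers through phase $r$ then depend on the chain only through $\sigma_1,\dots,\sigma_r$. In particular, the guess is independent of $\sigma_{b+1}$.

Call a chain and transcript *regular* if, for all $j$ and $r$, the functional of constraint $(j,r)$ is outside the span of the other level-$j$ constraints and the level-$j$ reads in phases $1,\dots,r$. In that case, a linear relation among the constraints and the reads through phase $r$ cannot involve a constraint $(j,r')$ with $r'\ge r$. So every regular outcome has the same probability in both experiments.

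In the ideal experiment, apply Claim 2 with $X$ the level-$j$ reads before phase $r$ and $X'$ those in phase $r$. The condition for $(j,r)$ holds whenever $G(\sigma_{r,1},\dots,\sigma_{r,j-1})\ne0$. For $r=1$ we have $G=1$. For $r>1$, the polynomial $G$ is independent of $\sigma_r$ and has total degree at most $Vq_1$.

By the Schwartz–Zippel lemma, the probability of a correct guess in the real experiment is at most $(kbVq_1+1)/|F|\le1/q$. ∎

## Proof of Lemma 11

A flip of coin $x$ can be made by choosing $j\in\{0,\dots,k\}$ uniformly and flipping a coin $(x,j)$ of mean $\epsilon_{x,j}\Delta_j\mathbb I\{x\in A_j(S^*)\}$. Replace the coins $(x,0)$ by fair coins. This changes all probabilities by at most $q^2mK^4\Delta_0\le1/q$.

For $j\ge1$, group the coins $(x,j)$ with the same level-$j$ address $\omega$ into a *block*. Given the trees, the blocks are independent, and the law of a block depends only on $(P_j(\omega),Q_j(\omega))$.

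For every $z\in F_j$, the value $\gamma_\omega(z)$ is uniform. Indeed, we may add to each coordinate of the curve any scalar multiple of the minimal polynomial of $\theta$ over $F_j$, which has degree at most $e$ and no root in $F_j$. So each $x$ lies in $A_j(S^*)$ with conditional probability at most $1/m_j$.

Let $\mathbf s$ be a history of $n$ flips in one block, of which $n_x$ concern $x$. Let $p(\mathbf s)$ be the probability of its outcomes, given the trees and the coins chosen. Apply the AM–GM inequality to each sign, and then Jensen's inequality to the curve:
$$p(\mathbf s)\ge2^{-n}\,\mathbb E\,(1-\Delta_j^2)^{\frac12\sum_{x\in A_j(S^*)}n_x}\ge2^{-n}(1-\Delta_j^2)^{n/(2m_j)}\ge2^{-n}(1-\kappa_j)^n,$$
where $\kappa_j=\Delta_j^2/m_j$. Call the right-hand side $p_0(\mathbf s)$, and put $p_1=p-p_0\ge0$. For any choice of the next coin,
$$p_1(\mathbf s,+1)+p_1(\mathbf s,-1)=p_1(\mathbf s)+\kappa_jp_0(\mathbf s).\tag{6}$$

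We simulate the block as follows. Before each flip, if its entry has not yet been read, read it with probability $\kappa_j$. While the entry is unread, return fair outcomes. Once it has been read, return $\pm1$ with probabilities proportional to $p_1(\mathbf s,\pm1)$.

By (6) and induction, history $\mathbf s$ occurs with the entry unread with probability $p_0(\mathbf s)$, and with the entry read with probability $p_1(\mathbf s)$. So the simulation is exact, also for adaptive choices.

The expected number of level-$j$ reads is at most $q^2mK^4\kappa_j=q^2m/m_j^2$. From the definitions,
$$\frac{q^2m}{m_j^2C_j}=\frac{q^{k+2}\,(q_j\cdots q_k)\,(m_{j+1}\cdots m_k)\,q_j^{2j}\,q_j^{2(v_1+\dots+v_{j-1})}}{m_j}\le m_j^{\frac1{100}+\frac18+\frac13+\frac18+\frac2{15}-1}\le\frac1q.$$
By Markov's inequality, some level reaches $C_j/2$ reads with probability at most $2k/q$. Stop the simulation before this happens, and apply Lemma 10. ∎

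## Proof of Theorem 12

Take $k=20s$, $\rho=5$, and the metric built from the scripts. A small $c$ ensures $64^k\le\sqrt{\log_2K}$, and a large $C$ ensures $q\ge K^{2^{-Cs}}$.

**The instances.** Choose $K-m$ base values in $[0.45,0.55]$, spaced $1/(10K)$ apart. Assign the largest $m$ of them, in order, to the pairs $x\in\Omega$. A pair $x$ with base value $\beta_x$ gets two options, with parameters $\beta_x$ and $\beta_x+\eta_x/4$. Every other base value gets one option with that parameter.

Define binary comparisons from these parameters as in (5). Score differences are $K/(2K-2)$ times parameter differences, and the scores are balanced. Since $\Delta_{j+1}\ge4\Delta_j$, we have $|\eta_x|\ge\Delta_j/(2k+2)$ for $x\in A_j(S^*)$. In particular, the scores are distinct. The signs of the $\eta_x$ determine the target ranking.

A Bernoulli$(\beta_x+\eta_x/4)$ sample is an equal mixture of a Bernoulli$(2\beta_x-1/2)$ sample and the indicator that coin $x$ shows $+1$. So a comparison can be simulated with at most one coin flip.

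The graph $\Omega\setminus A(S^*)$ belongs to $\mathcal E_1$. For this graph, $r_E(i)$ is at least $|\eta_x|/8$ on each pair $x\in A(S^*)$, and at least $1/(40K)$ elsewhere. Hence
$$H_1(\mu)=O\Big(K^3+k^2\sum_{j=1}^k|A_j(S^*)|\Delta_j^{-2}\Big)=O(K^3+k^3mK^4/q).$$
Theorem 7 gives $\mathrm{OPT}_5(\mu)+K\le mK^4$ for large $K$.

Suppose that an algorithm as in the statement exists. Run it on this random instance, stopping it after $qmK^4$ comparisons if necessary, and count a forced stop as a failure. Let $n_x$ be the number of flips of coin $x$. Put
$$M=\{x\in\Omega:\ n_x\eta_x^2<1/(216\ln K)\}.$$

**The matching $M$ has small norm.** Condition on $S^*$, on all $|\eta_x|$, and on the run, including its flips. This determines $M$. The signs of the $\eta_x$ are conditionally independent. If $Z_x$ is the sum of the flips of coin $x$, the log-odds of its sign are at most $3|\eta_xZ_x|$ in absolute value.

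By the maximal inequality, with probability $1-O(K^{-2})$ all $x\in M$ satisfy $|Z_x-n_x\eta_x|\le1/(6|\eta_x|)$. Their log-odds are then at most $1<\ln3$ in absolute value.

By Markov's inequality, with probability at least $0.6$ the conditional failure probability is less than $1/4$. When both events hold, fix the signs outside $M$ so that it remains less than $1/4$. Lemma 6 gives $\|g_M\|\le4s\rho=k$. So there are $k$ scripts whose sets intersect inside $\Omega\setminus M$.

**Recovering the chain.** After the run, flip each coin $x$ another $n_x'=n_x\lceil C'\ln^2K\rceil$ times, for a large constant $C'$. Let $\hat A$ be the set of $x$ with $n_x>0$ whose new empirical mean exceeds $\sqrt{8\ln(K)/n_x'}$ in absolute value. The total number of flips is at most $q^2mK^4$.

Outside $A(S^*)$ we have $|\eta_x|\le K^{-10}$. So Hoeffding's inequality gives, with probability $1-O(K^{-2})$,
$$\Omega\setminus M\subseteq\hat A\subseteq A(S^*).$$

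Now search for $k$ scripts whose sets intersect inside $\hat A$. Choose one of them uniformly, and output the last element of its chain. With probability at least $1/2$, such scripts exist and $\hat A\subseteq A(S^*)$. By Lemma 9, one of them then has the true chain.

The guess is therefore correct with probability at least $1/(2k)$. For large $K$ this exceeds $(2k+2)/q$, contradicting Lemma 11. ∎
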